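# Learning one-hidden-layer networks from heavy-tailed inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that heavy tails remove the exponential barrier to learning one-hidden-layer neural networks from random examples. Suppose that the input coordinates are independent and have power-law densities, such as Student's $t$. Then every network with $k$ units in dimension $d$ and parameters bounded by $B$ can be learned to error $\varepsilon$ from noisy labels in time $N^{O(\log N)}$, where $N=dkB/\varepsilon$. Biases, coefficients of both signs, and linearly dependent or nearly parallel weights are all allowed. After a random rotation of the input distribution, the running time becomes polynomial in $N$. Without the rotation, statistical query algorithms need complexity $N^{\Omega(\log N/\log\log N)}$. The algorithms fit linear regressions to clusters of extreme observations and read the weights from the Fourier transform of the residual variance.

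## 1. Introduction

Learning a one-hidden-layer network from random examples is a basic problem of computational learning theory, and most of the work on it assumes Gaussian inputs. Polynomial-time algorithms are known when the weights are non-degenerate (Janzamin et al., 2015; Bakshi et al., 2019; Awasthi et al., 2021) or the output coefficients are positive (Diakonikolas et al., 2026). Without such restrictions, the known running times are exponential in the width $k$ (Chen et al., 2021b; Chen and Narayanan, 2024). For ReLU networks without biases, Diakonikolas and Kane (2024) obtain $(dk/\varepsilon)^{O(k)}$, which matches the correlational lower bound of Diakonikolas et al. (2020). With biases and a little label noise, the problem is cryptographically hard (Li et al., 2025). It becomes polynomial if the learner may query the network at points of its choice (Chen et al., 2021a).

This leaves a natural question: can an assumption on the input distribution alone make all such networks efficiently learnable? Goel and Klivans (2017) give a positive answer when a kernel matrix of the inputs has rapidly decaying eigenvalues, a form of low effective dimension. For inputs with many independent coordinates, the evidence has been negative. Song et al. (2017) prove exponential lower bounds for statistical query algorithms with Lipschitz queries under i.i.d. log-concave coordinates. Shamir (2018) shows that gradient methods fail under broad classes of smooth distributions. We know of no product distribution with a density under which worst-case networks could be learned in subexponential time when $d$, $k$ and $1/\varepsilon$ are polynomially related.

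In this work we answer the question for product distributions with power-law tails. The tail index may be any constant above two, so the inputs can have any fixed number of moments. We give a quasi-polynomial algorithm for all networks and show that its exponent is optimal for statistical query algorithms, up to a doubly logarithmic factor. We also give a fully polynomial algorithm that succeeds for any given network when the axes of the input distribution are randomly oriented. The latter result is in the spirit of learning under randomly perturbed distributions (Kalai et al., 2009; Cornacchia et al., 2025).

Our analysis starts from the familiar fact that an extreme observation of a heavy-tailed product distribution is usually caused by a few coordinates (Resnick, 2007). The extremes near a distant sparse point therefore resemble a translated copy of the ordinary data. We regress the labels linearly on such a cluster and regard the residual variance as a function of the translation. We first show that the Fourier transform of this function has mass along every weight direction that matters, even when the units nearly cancel. We then locate this mass from sparse translations alone, combining the partial identification idea of Wigderson and Yehudayoff (2016) with the mistake-bound argument of Littlestone (1988). As in Chen et al. (2021a), a regression on the candidate units completes the algorithm.

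Section 2 describes the model and defines the residual function. Section 3 studies its spectrum, and Section 4 states the two learning guarantees. Section 5 gives the lower bound and discusses limitations. The three theorems are proved in the Appendix.

## 2. Background on networks and heavy-tailed inputs

Our results allow each unit to have its own unknown activation.

**Definition 1.** The class $\mathcal N(d,k,B)$ consists of the functions
$$f(x)=\sum_{j=1}^k g_j(\theta_j\cdot x),\qquad x\in\mathbb R^d,$$
where each $\theta_j$ is a unit vector and each $g_j$ is $B$-Lipschitz, satisfies $|g_j(0)|\le B$, and is affine on $(-\infty,-B]$ and on $[B,\infty)$.

For example, $\sum_j a_j\max(\theta_j\cdot x-b_j,0)$ belongs to this class if $|a_j|,|b_j|\le\sqrt B$ and $B\ge1$.

Fix $\alpha>2$. We assume that $X\in\mathbb R^d$ has independent coordinates whose densities satisfy
$$B^{-1}(1+|t|)^{-1-\alpha}\le p_i(t)\le B(1+|t|)^{-1-\alpha}.\tag{1}$$
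The learner observes independent copies of $(X,Y)$, where $Y=f(X)+\zeta$. The noise is independent of $X$, with $\mathbb E\zeta=0$ and $\mathbb E\zeta^4\le B^4$. Its variance $\sigma^2$ is unknown and may be zero. To *learn $f$ to error $\varepsilon\in(0,1)$* is to output $\hat f$ with $\mathbb E(\hat f(X)-f(X))^2\le\varepsilon^2$.

The densities and the parameters $k,B,\alpha$ are known. We count real arithmetic operations, and assume that $p_i$ and its truncated moments of order at most two can be evaluated. Running times include the number of examples. We put $N=dkB/\varepsilon$, and in the upper bounds implicit constants depend only on $\alpha$. Increasing $B$ only weakens the assumptions, so we may suppose that $N$ exceeds a large constant.

Let $Q=[-T,T]^d$ with $T\ge1$. Since $|f(x)|\le kB(1+\sqrt d\|x\|_\infty)$, condition (1) gives
$$\mathbb E[f(X)^2\mathbf 1\{X\notin Q\}]=O(k^2B^3d^2T^{2-\alpha}).$$
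We can therefore fix $T=N^{O(1)}$ such that
$$\mathbb P(X\in Q)\ge1/2,\qquad \mathbb E[f(X)^2\mathbf 1\{X\notin Q\}]\le\varepsilon^2/2.\tag{2}$$
All other scales will be powers of $\Lambda=\lceil100N^2T\rceil$.

Let $X^\circ$ have the law of $X$ conditioned on $Q$, and let $\mathcal H$ be the $L^2$ space of this law. Denote by $\Pi$ the projection onto the orthogonal complement of the affine functions in $\mathcal H$. Our main object is the *residual function*
$$R(u)=\sigma^2+\|\Pi f(u+X^\circ)\|^2,\qquad u\in\mathbb R^d.$$
It is the mean squared error of the best affine predictor of the label when the input is $u+X^\circ$. With $G_j(s)=\Pi g_j(s+\theta_j\cdot X^\circ)$, we have
$$R(u)=\sigma^2+\Big\|\sum_{j=1}^kG_j(\theta_j\cdot u)\Big\|^2.\tag{3}$$
Each $G_j:\mathbb R\to\mathcal H$ is $B$-Lipschitz. Because $\Pi$ removes affine functions, $G_j$ is bounded by $B\sqrt dT$ and vanishes for $|s|\ge B+\sqrt dT$. In particular, $0\le R\le2\Lambda^4$.

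For a set $S$ of coordinates and $M\ge1$, define the windowed Fourier transform
$$\Phi^S_M(\xi)=\mathbb E\big[R(u)e^{-\mathrm i\xi\cdot u}\big],\qquad \xi\in\mathbb R^S,$$
where $u$ has independent $N(0,M^2)$ coordinates on $S$ and is zero elsewhere. We omit $S$ when it contains all coordinates. The next statement is the only place where the algorithms use the lower bound in (1).

**Proposition 1.** *Let $e^{-\Lambda}\le\eta\le1$ and $0<\delta<1$. With probability $1-\delta$, the value $\Phi^S_M(\xi)$ can be estimated to within $\eta$ in time $(\Lambda M)^{O(|S|+1)}(\eta\delta)^{-O(1)}$. The same holds for its average over a given box of frequencies.*

*Proof.* Let $p=\prod_ip_i$, and let $u$ be supported on $S$. The likelihood ratio of $u+X^\circ$ with respect to $X$ is
$$W_u(x)=\frac{p(x-u)\mathbf 1\{x-u\in Q\}}{p(x)\,\mathbb P(X\in Q)}\le2\big(B^2(1+\|u\|_\infty)^{1+\alpha}\big)^{|S|},\tag{4}$$
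where we used (1) and $1+|x_i|\le(1+|x_i-u_i|)(1+|u_i|)$.

Let $e_0=1$ and let $e_1,\dots,e_d$ be the standardized coordinates of $X^\circ$. These functions form an orthonormal basis of the affine functions. They are $O(BT)$ on $Q$, since each coordinate of $X^\circ$ has density at most $2B$. We have
$$R(u)=\mathbb E[W_u(X)Y^2]-\sum_{i=0}^d\big(\mathbb E[W_u(X)\,Y e_i(X-u)]\big)^2.$$
If $\|u\|_\infty\le\Lambda M$, all the random variables on the right have second moments at most $(\Lambda M)^{O(|S|+1)}$. By Chebyshev's inequality, sample averages estimate $R(u)$ at the stated cost.

Now average $R(u)e^{-\mathrm i\xi\cdot u}$ over independent draws of $u$, and of $\xi$ in the case of a box. Ignoring the draws with $\|u\|_\infty>\Lambda M$ causes a bias of at most $4d\Lambda^4e^{-\Lambda^2/2}\le\eta/3$. Since $R\le2\Lambda^4$, polynomially many draws suffice. $\square$

For Gaussian inputs, the likelihood ratio of a translation by $u$ has second moment $e^{\|u\|^2}$. Under (1), the cost is polynomial in the length of $u$ and exponential only in its number of nonzero coordinates.

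## 3. Some insights into the residual function

We will need to study both $R$ and its restrictions to coordinate subspaces, so we isolate the properties that they share.

**Definition 2.** A *ridge system* in $\mathbb R^n$ is a function of the form (3) with $k\le\Lambda$, $\sigma\le\Lambda$ and unit vectors $\theta_j\in\mathbb R^n$, where each $G_j$ is $\Lambda$-Lipschitz, bounded by $\Lambda$, and zero outside $[-\Lambda,\Lambda]$. A set $J$ of indexes is *visible* if $\|\sum_{j\in J}G_j(0)\|\ge1/\Lambda$.

If $J$ is not visible, the units in $J$ add up to a function within $1/\Lambda$ of an affine function in $\mathcal H$. Their directions need not be found.

Complexify $\mathcal H$ and write $G_j(s)=\int\hat G_j(\omega)e^{\mathrm i\omega s}d\omega$. The Cauchy–Schwarz inequality with weight $1+\omega^2$ and Plancherel's identity give
$$\Big(\int\|\hat G_j\|\Big)^2\le\frac12\int\big(\|G_j\|^2+\|G_j'\|^2\big)\le2\Lambda^3.$$
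Expanding the square in (3), we obtain a complex measure $\nu$ such that
$$R(u)=\int e^{\mathrm i\xi\cdot u}\,\nu(d\xi),\qquad \Phi^S_M(v)=\int e^{-M^2\|\xi_S-v\|^2/2}\,\nu(d\xi).\tag{5}$$
Its total variation is at most $\Lambda^2+2k^2\Lambda^3\le\Lambda^6$. It is carried by the union of the at most $k^2$ subspaces $\operatorname{span}(\theta_j,\theta_l)$.

**Example 1.** Suppose that $k=1$. Then $R-\sigma^2$ is a nonnegative bump around the hyperplane $\theta_1^\perp$, and $\nu$ is carried by the line $\mathbb R\theta_1$. If $g_1$ is a rapid zigzag on $[-B,B]$, averaging the labels can almost erase it. The bump cannot be erased in this way, because it has constant sign.

We measure the distance between directions by $\operatorname{dist}(\theta,\theta')=\min\|\theta\pm\theta'\|$. The set $\{u:|\theta_j\cdot u|\le\Lambda\}$ is called *slab $j$*. For $u\sim N(0,M^2I)$, bounding the one- and two-dimensional Gaussian densities gives
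$$\mathbb P(u\in\text{slab }j)\le\frac\Lambda M,\qquad \mathbb P(u\in\text{slab }j\cap\text{slab }l)\le\frac{\Lambda^2}{M^2\operatorname{dist}(\theta_j,\theta_l)}.\tag{6}$$

### 3.1. Frequencies along the weights

The main difficulty is cancellation among nearly parallel units. We control it with a special case of the variant of Schur's product theorem due to Vybíral (2020). For any points $y_1,\dots,y_k$ of a Euclidean space and any vectors $h_1,\dots,h_k$ of a Hilbert space,
$$\sum_{j,l}\langle h_j,h_l\rangle e^{-\|y_j-y_l\|^2}\ge\frac1k\Big\|\sum_jh_j\Big\|^2.\tag{7}$$
To see this, choose unit vectors $x_j\in\mathbb R^k$ with $x_j\cdot x_l=e^{-\|y_j-y_l\|^2/2}$. For real scalars $h_j$, the left side is the squared Frobenius norm of $\sum_jh_jx_jx_j^\top$, which is at least its squared trace divided by $k$. The general case follows by summing over real coordinates.

**Proposition 2.** *Let $J$ be a visible set in a ridge system, and let $0<\gamma\le1$. Suppose that $\operatorname{dist}(\theta_j,\theta_l)\le1/\Lambda$ for $j,l\in J$, and that $\operatorname{dist}(\theta_j,\theta_l)\ge\gamma$ for $j\in J$, $l\notin J$. If $M\ge\Lambda^{50}/\gamma$, then there are $j\in J$ and $\omega\in[\Lambda^{-16},1]$ such that*
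$$|\Phi_M(\omega\theta_j)|\ge\Lambda^{-8}/M.$$

*Proof.* We first bound from below the energy of $G_J(u)=\sum_{j\in J}G_j(\theta_j\cdot u)$. Fix one of the directions in $J$ and call it $\theta$. After changing signs and reflecting the corresponding $G_j$, we may assume that $\|\theta_j-\theta\|\le1/\Lambda$ for $j\in J$. This is harmless because $|\Phi_M|$ is even.

Write $\theta_j=c_j(\theta+\delta_j)$, where $c_j\in[1/2,1]$, $\delta_j\perp\theta$ and $\|\delta_j\|\le2/\Lambda$. Decompose $u=s\theta+z$ with $z\perp\theta$, and put
$$H_j(s)=G_j(c_js),\qquad D(z)=\int\Big\|\sum_{j\in J}H_j(s+\delta_j\cdot z)\Big\|^2ds\le4\Lambda^5.$$
Plancherel's identity and (7) yield
$$\mathbb ED(z)=2\pi\int\sum_{j,l\in J}\langle\hat H_j(\omega),\hat H_l(\omega)\rangle e^{-\omega^2M^2\|\delta_j-\delta_l\|^2/2}\,d\omega\ \ge\ \frac1k\int\Big\|\sum_{j\in J}H_j(s)\Big\|^2ds.$$
The last sum is $\Lambda^2$-Lipschitz and has norm at least $1/\Lambda$ at zero. Hence $\mathbb ED(z)\ge\Lambda^{-6}/4$.

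Except with probability $2\Lambda e^{-\Lambda^2/32}$, we have $|\delta_j\cdot z|\le M/2$ for all $j\in J$. In that case the integrand of $D(z)$ is supported on $|s|\le M$, where the density of $s$ is at least $1/(5M)$. As $\Lambda\ge100$,
$$\mathbb E\|G_J(u)\|^2\ge\frac{\Lambda^{-6}/4-8\Lambda^6e^{-\Lambda^2/32}}{5M}\ge\frac{4\Lambda^{-7}}M.$$

Next we pass to $R_0=R-\sigma^2$. By (6), the points that lie both in a slab of $J$ and in a slab outside $J$ contribute at most $\Lambda^8/(M^2\gamma)\le\Lambda^{-7}/M$ to the last expectation. At all other points of the slabs of $J$, we have $R_0=\|G_J\|^2$. Consequently, some $j\in J$ satisfies
$$\mathbb E\big[R_0(u)\mathbf 1\{u\in\text{slab }j\}\big]\ge3\Lambda^{-8}/M.$$

Finally, let $\omega$ have density $\Lambda(1-\Lambda|\omega|)_+$. Its characteristic function is $\operatorname{sinc}^2(s/(2\Lambda))$, where $\operatorname{sinc}x=\sin x/x$. This is nonnegative everywhere and at least $0.9$ for $|s|\le\Lambda$. Writing $\Phi^0_M$ for the transform of $R_0\ge0$, we obtain
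$$\mathbb E_\omega\,\Phi^0_M(\omega\theta_j)\ge2.7\Lambda^{-8}/M.$$
By (6), $|\Phi^0_M|\le\mathbb ER_0(u)\le\Lambda^6/M$. The range $|\omega|<\Lambda^{-16}$ therefore contributes at most $2\Lambda^{-9}/M$. It follows that $|\Phi^0_M(\omega\theta_j)|\ge2\Lambda^{-8}/M$ for some $\omega\in[\Lambda^{-16},1]$. Restoring the constant $\sigma^2$ changes the transform by $\sigma^2e^{-M^2\omega^2/2}\le2\Lambda^{34}/M^2\le\Lambda^{-8}/M$. $\square$

### 3.2. Frequencies away from the weights

Away from the weight directions, the transform is of smaller order in $M$.

**Proposition 3.** *In a ridge system, let $\xi$ be at distance at least $r\in(0,1]$ from every line $\mathbb R\theta_j$. Then $|\Phi_M(\xi)|\le\Lambda^7r^{-2}M^{-3/2}$.*

*Proof.* The constant term contributes $\sigma^2e^{-M^2\|\xi\|^2/2}\le2\Lambda^2/(Mr)^2$. Consider one of the remaining terms, $c(u)=\langle G_j(\theta_j\cdot u),G_l(\theta_l\cdot u)\rangle$. If $\operatorname{dist}(\theta_j,\theta_l)\ge M^{-1/2}$, it contributes at most $\Lambda^4M^{-3/2}$ by (6).

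Otherwise, choose $v\perp\theta_j$ with $\xi\cdot v=\pi$ and $\|v\|\le\pi/r$. Then $|\theta_l\cdot v|\le\pi M^{-1/2}/r$. Translation by $v$ preserves slab $j$ and reverses the sign of $e^{-\mathrm i\xi\cdot u}$. With $\varphi$ denoting the density of $u$,
$$2\big|\mathbb E[c(u)e^{-\mathrm i\xi\cdot u}]\big|\le\int|c(u)\varphi(u)-c(u+v)\varphi(u+v)|\,du\le\frac\Lambda M\Big(\Lambda^2|\theta_l\cdot v|+\Lambda^2\frac{\|v\|}M\Big).$$
Here we used that translating the Gaussian density on $\theta_j^\perp$ by $v$ changes it by at most $\|v\|/M$ in $L^1$. This term thus contributes at most $\Lambda^4M^{-3/2}/r$. Summing over the $k^2$ pairs proves the claim. $\square$

### 3.3. Sparse spectra and their marginals

Proposition 2 concerns the transform in all $d$ coordinates, whereas Proposition 1 is efficient only for small $S$. By (5), we have access to low-dimensional marginals of $\nu$. Since $\nu$ is not positive, its mass can cancel in these marginals. The next result overcomes this in a discrete setting.

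For a finite alphabet $\mathcal A$, a *subcube of codimension $s$* is a subset of $\mathcal A^d$ obtained by fixing $s$ coordinates.

**Proposition 4.** *Let $\mu$ be a complex measure on $\mathcal A^d$ with at most $K$ atoms, and let $\beta>0$. Put $\ell=\lfloor\log_2K\rfloor$ and $\eta=\beta(2K)^{-\ell}/8$. Suppose that $\mu(C)$ is known to within $\eta$ for every subcube of codimension at most $2\ell+1$. Then a list containing every point $a$ with $|\mu(a)|\ge\beta$ can be computed in time $(2d|\mathcal A|)^{O(\ell+1)}$.*

*Proof.* Call a subcube $C$ of codimension at most $\ell+1$ *occupied* if fixing at most $\ell$ further coordinates produces a subcube whose estimated mass exceeds $2\eta$ in modulus. An occupied subcube contains an atom.

Conversely, suppose that $C$ contains a point $a$ with $|\mu(a)|\ge\beta$. We use a halving argument in the manner of Wigderson and Yehudayoff (2016). If all other atoms in $C$ have modulus below $\beta/(2K)$, then $|\mu(C)|\ge\beta/2$. Otherwise, take a second atom of modulus at least $\beta/(2K)$ and a coordinate in which it differs from $a$. Fixing this coordinate to one of the two values keeps at most half of the atoms of $C$, including one of modulus at least $\beta/(2K)$. Repeat with $\beta/(2K)$ in place of $\beta$. After at most $\ell$ steps, we reach a subcube whose mass has modulus at least $4\eta$. So $C$ is occupied.

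We now adapt the standard optimal algorithm of Littlestone (1988). Say that $C$ is *$0$-branching* if it is occupied. Say that it is *$(r+1)$-branching* if some free coordinate can be fixed to two different values, each of which gives an $r$-branching subcube. An $r$-branching subcube contains at least $2^r$ atoms. Hence $\mathcal A^d$ is not $(\ell+1)$-branching.

Consider each subcube $C$ of codimension $s\le\ell$ that is not $(\ell+1-s)$-branching. For each free coordinate, at most one value gives an $(\ell-s)$-branching subcube. Let $a(C)\in C$ take this value, or an arbitrary value if there is none. We output all the points $a(C)$. This uses only the available estimates and takes the stated time.

Let $|\mu(a)|\ge\beta$, and start from $C=\mathcal A^d$. If $a(C)\ne a$, choose a coordinate in which they differ and fix it to its value in $a$. The new subcube contains $a$, has codimension $s+1$, and is not $(\ell-s)$-branching. Such a step is impossible at $s=\ell$, because subcubes containing $a$ are occupied. Thus $a(C)=a$ at some stage. $\square$

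## 4. Applications to learning

It remains to turn directions into a predictor. Call a finite set $\mathcal L$ of unit vectors *adequate* if $\{1,\dots,k\}$ has a partition such that every $\theta_j$ in a visible block is within distance $1/\Lambda$ of some member of $\mathcal L$. An adequate list may also contain many spurious directions.

**Proposition 5.** *Given an adequate list $\mathcal L$, one can learn $f$ to error $\varepsilon$ with probability $0.99$, in time polynomial in $N$ and $|\mathcal L|$.*

*Proof.* Let $\psi(s)=(1-|s|)_+$, which is a combination of three ReLUs. Take as features $e_0,\dots,e_d$ and the functions $\psi(\Lambda\theta\cdot x-m)$, for $\theta\in\mathcal L$ and integers $|m|\le\Lambda^2$.

Replace the sum over each block that is not visible by its projection onto the affine functions. In every other unit, replace $\theta_j$ by a nearby member of $\pm\mathcal L$, and replace $g_j$ by its linear interpolant on the grid $\Lambda^{-1}\mathbb Z$. On $Q$, the result is a combination of the features whose coefficients have $\ell_1$ norm $\Lambda^{O(1)}$. Its distance from $f$ in $\mathcal H$ is at most
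$$(k+kB\sqrt dT+kB)/\Lambda\le\varepsilon/4.$$

Run least squares over this $\ell_1$ ball, using fresh examples that fall in $Q$. Up to an additive constant, the risk is a convex quadratic function whose coefficients are expectations of variables with variance $\Lambda^{O(1)}$. By Chebyshev's inequality and a union bound, polynomially many examples estimate this function uniformly on the ball to within $\varepsilon^2/16$. Minimizing the estimate to the same accuracy gives squared error at most $\varepsilon^2/2$ in $\mathcal H$. Set the output to zero outside $Q$ and apply (2). $\square$

Our main result places no condition on the weights.

**Theorem 1.** *Under (1), there is an algorithm that learns every $f\in\mathcal N(d,k,B)$ to error $\varepsilon$, with probability at least $0.9$, in time $N^{O(\log N)}$.*

The logarithm counts the coordinates that must be extreme at once. If two coordinates already tell the weight directions apart, three extreme coordinates suffice. For $d\ge3$, put $v_j=\theta_j/\theta_{j1}$ and consider the condition
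$$|\theta_{j1}|\ge1/B,\qquad\|v_j-v_l\|\le B\,|v_{j2}-v_{l2}|\qquad\text{for all }j,l.\tag{8}$$
This is not a separation condition, since weights may coincide or be arbitrarily close.

**Theorem 2.** *Under (1), there is an algorithm that learns every $f\in\mathcal N(d,k,B)$ satisfying (8) to error $\varepsilon$, with probability at least $0.9$, in time $N^{O(1)}$.*

**Corollary 1.** *Fix any $f\in\mathcal N(d,k,B)$ with $d\ge3$.*

*(i) Let the input be $UX$, where $X$ satisfies (1) and $U$ is a uniformly random orthogonal matrix, drawn once and known to the learner. With probability $0.99$ over $U$, the network is learnable in time $N^{O(1)}$.*

*(ii) Let the input be $X$, and replace each $\theta_j$ by the direction of $w_j=\theta_j+\rho Z_j$, where the $Z_j$ are independent standard Gaussian vectors and $0<\rho\le1$. With probability $0.99$, the perturbed network is learnable in time $(N/\rho)^{O(1)}$.*

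*Proof.* (i) As a function of $X$, the network has weights $U^\top\theta_j$. Each is uniform on the sphere. Each difference $v_j-v_l$ has first coordinate zero, and its law is invariant under rotations of the other coordinates. A coordinate of a uniform unit vector in dimension at most $d$ lies in $[-t,t]$ with probability at most $t\sqrt d$. Hence (8) fails with probability at most $k^2\sqrt d/B$. It suffices to increase $B$ to at least $100k^2\sqrt d$.

(ii) Put $L=1+\sqrt{300kd}$. Markov's inequality and the bound on the Gaussian density show that, with probability $0.99$,
$$\|w_j\|\le L,\qquad|w_{j1}|\ge\frac\rho{300k},\qquad|v_{j2}-v_{l2}|\ge\frac\rho{300k^2L}\quad(j\ne l).$$
For the last bound, note that given $w_{j1}$ and $w_l$, the variable $v_{j2}$ is Gaussian with standard deviation $\rho/|w_{j1}|$. These inequalities imply (8) once $B$ is increased to $(N/\rho)^{O(1)}$. $\square$

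## 5. Computational considerations

A statistical query algorithm (Kearns, 1998) chooses functions $\phi$ with values in $[-1,1]$ and receives $\mathbb E\phi(X,Y)$ up to a tolerance. Our algorithms use the examples only through averages, and truncating the labels turns these into statistical queries. The next result shows that, within this model, Theorem 1 cannot be improved to polynomial time.

**Theorem 3.** *Fix a symmetric density satisfying (1) for some $B$. Let all input coordinates have this density, and let the noise be standard normal. There are $c>0$ and parameters $(d,k,B,\varepsilon)$ with arbitrarily large $N$ for which the following holds. Every statistical query algorithm that learns the ReLU networks in $\mathcal N(d,k,B)$ to error $\varepsilon$ with probability $2/3$ either makes at least $N^{c\log N/\log\log N}$ queries or uses a tolerance below $N^{-c\log N/\log\log N}$.*

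The construction uses oscillating ridge functions, as in Song et al. (2017), and sign symmetries, as in the correlational lower bound of Goel et al. (2020). Here the symmetries form a linear code, which also hides the weights from queries that are nonlinear in the label.

A factor of $\log\log N$ remains between the exponents in Theorems 1 and 3, and the lower bound is confined to statistical queries. The constants in our exponents are very large, so the algorithms are not practical as stated. They are also improper: the output is a wider ReLU network, set to zero outside a box.

## Appendix

### Proof of Theorem 1

We round the measure $\nu$ to a grid, show that the result is almost sparse, and apply Proposition 4. Set
$$h=\Lambda^{-130},\qquad K=\Lambda^{265},\qquad\beta=\Lambda^{-62}/K,$$
and take $\ell$ and $\eta$ from Proposition 4. Then $\ell=O(\log\Lambda)$, and $\eta\ge\Lambda^{-C_0\log_2\Lambda}$ for an absolute constant $C_0$. Put $w=h\Lambda^{-C_0-10}$ and $\tau=w/\Lambda$.

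*Rounding.* Draw independent offsets $o_i$, uniform on $[0,h)$. In coordinate $i$, the endpoints $o_i+mh$, for integers $|m|\le2/h$, define $4/h$ half-open intervals. These intervals and the complement of their union are the *cells*, indexed by an alphabet $\mathcal A$. Round $\xi\in\mathbb R^d$ to the word of cells containing $\xi+\tau Z$, where $Z$ is standard Gaussian. Define
$$\tilde\nu(a)=\int\mathbb P_Z(\xi\text{ is rounded to }a)\,\nu(d\xi),\qquad a\in\mathcal A^d.$$

*Marginals.* Suppose that a subcube $C$ fixes bounded cells $I_i$, $i\in S$. By (5),
$$\tilde\nu(C)=(\sqrt{2\pi}\,\tau)^{-|S|}\int_{\prod_{i\in S}I_i}\Phi^S_{1/\tau}(v)\,dv.$$
For empty $S$, this reads $\tilde\nu(\mathcal A^d)=R(0)$. The indicator of the unbounded cell is one minus the sum of the other indicators. Thus the mass of any subcube of codimension $s$ is a signed sum of at most $|\mathcal A|^s$ expressions of this form. By Proposition 1, all subcubes of codimension at most $2\ell+1$ can have their masses estimated to within $\eta/2$, with probability $0.99$, in time $\Lambda^{O(\log\Lambda)}$.

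*Sparsity.* Call a coordinate of $\xi$ *ambiguous* if it is within $w$ of an endpoint. Call $\xi$ *bad* if it has more than $q=\lfloor\log_2\Lambda\rfloor$ ambiguous coordinates. The offsets are independent, so a fixed $\xi$ is bad with probability at most
$$(2dw/h)^{q+1}\le\Lambda^{-(C_0+9)\log_2\Lambda}.$$
By Fubini's theorem and Markov's inequality, with probability $0.99$ the bad points have $|\nu|$-measure at most $\eta/4$. Moreover,
$$\Lambda^6\,\mathbb P(\|\tau Z\|_\infty>w)\le2d\Lambda^6e^{-\Lambda^2/2}\le\eta/4.$$

Recall that $\nu$ is carried by at most $k^2$ subspaces of dimension at most two. Consider the affine functions $\xi_i-o_i-mh\pm w$, whose number is $n_0\le\Lambda^{131}$. On a plane they have at most $2n_0^2+1$ sign patterns, this being the maximal number of faces of an arrangement of $n_0$ lines. Hence at most $\Lambda^{264}$ patterns occur on the support of $\nu$.

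For each coordinate, the pattern determines either the endpoint to which it is close or the cell in which it lies. If $\xi$ is not bad and $\|\tau Z\|_\infty\le w$, the pattern therefore leaves at most $2^q\le\Lambda$ possibilities for the rounded word. Let $\mu$ be the restriction of $\tilde\nu$ to all these words. It has at most $K$ atoms, and $\|\tilde\nu-\mu\|_1\le\eta/2$.

Our estimates are thus within $\eta$ of the subcube masses of $\mu$. Apply Proposition 4, and retain the listed words that consist of bounded cells. Let $\mathcal L$ contain the normalized centers of the corresponding boxes, omitting a zero center.

*Adequacy.* Join $j$ and $l$ when $\operatorname{dist}(\theta_j,\theta_l)<\Lambda^{-3}$, and partition the indexes into connected components. Each component has diameter at most $\Lambda^{-2}$. Let $J$ be a visible component and take $M=\Lambda^{53}$. Proposition 2 and (5) give a point $\xi^*=\omega\theta_j$, with $j\in J$ and $\omega\in[\Lambda^{-16},1]$, such that
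$$\Big|\int b\,d\nu\Big|\ge\Lambda^{-61},\qquad b(\xi)=e^{-M^2\|\xi-\xi^*\|^2/2}.$$

If $a$ is a bounded box whose center is within $\Lambda^{-20}$ of $\xi^*$, let $\tilde b(a)$ be the value of $b$ at that center. Otherwise let $\tilde b(a)=0$. In the second case, every point of the box is at distance at least $\Lambda^{-20}/2$ from $\xi^*$. Since $b$ is $M$-Lipschitz,
$$\Big|\int b\,d\nu-\sum_a\tilde b(a)\tilde\nu(a)\Big|\le\Lambda^6\Big(M\sqrt d\,(h+\tau)+e^{-M^2\Lambda^{-40}/8}\Big)\le\Lambda^{-69}.$$
It follows that $|\sum_a\tilde b(a)\mu(a)|\ge\Lambda^{-62}$. Some word with $\tilde b(a)\ne0$ therefore has $|\mu(a)|\ge\beta$ and is listed. Its normalized center is within $2\Lambda^{-20}/\omega\le2\Lambda^{-4}$ of $\theta_j$, and hence within distance $1/\Lambda$ of every direction in $J$.

So $\mathcal L$ is adequate and has size $\Lambda^{O(\log\Lambda)}$. Proposition 5 completes the proof. $\square$

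### Proof of Theorem 2

Join $j$ and $l$ when $|v_{j2}-v_{l2}|<\Lambda^{-6}$, and partition the indexes into connected components. Fix $i\ge3$ and let $S=\{1,2,i\}$.

By (8), $1/B\le\|\theta_{j,S}\|\le1$. Since $B(B+\sqrt dT)\le\Lambda$, rescaling the arguments of the $G_j$ shows that the restriction of $R$ to $\mathbb R^S$ is a ridge system. Its directions are $v_{j,S}/\|v_{j,S}\|$, and its visible sets are unchanged.

Within a component, these directions are at distance at most $2Bk\Lambda^{-6}\le1/\Lambda$. Between components, the distance is at least the sine of the angle. Considering the minor formed by the first two coordinates, this sine is at least
$$\frac{|v_{j2}-v_{l2}|}{\|v_{j,S}\|\,\|v_{l,S}\|}\ge\Lambda^{-6}B^{-2}\ge\Lambda^{-7}.$$
Thus Proposition 2 applies to every visible component with $M=\Lambda^{160}$.

Put $\lambda=\Lambda^{-8}/M$. Using Proposition 1, estimate $\Phi^S_M$ to within $\lambda/4$ at all points of a grid of mesh $\Lambda^{-400}$ in $[-2,2]^3$ that satisfy $|\xi_1|\ge\Lambda^{-17}$. As $|S|=3$, this can be done for all $i$ in polynomial time, with probability $0.99$. Let $F_i$ be the set of pairs $(\xi_2/\xi_1,\xi_3/\xi_1)$ at which the estimate has modulus at least $\lambda/2$. This set has two properties.

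First, every pair in $F_i$ is within $\Lambda^{-12}$ of some $(v_{l2},v_{li})$. Indeed, the corresponding grid point has $|\Phi^S_M(\xi)|\ge\lambda/4$. Proposition 3 then places $\xi$ within $r=\Lambda^{-30}$ of a line $\mathbb Rv_{l,S}$, so that
$$\|\xi/\xi_1-v_{l,S}\|\le r(1+B)\Lambda^{17}\le\Lambda^{-12}.$$

Second, for every visible component $J$, some pair in $F_i$ is within $\Lambda^{-12}$ of $(v_{j2},v_{ji})$ for an index $j\in J$. The frequency given by Proposition 2 has first coordinate at least $\Lambda^{-16}/B\ge2\Lambda^{-17}$. The function $\Phi^S_M$ is $4\Lambda^4M$-Lipschitz, so its modulus at the nearest grid point is at least $3\lambda/4$. That grid point supplies the required pair.

We now link the coordinates. For each $a\in\Lambda^{-6}\mathbb Z\cap[-\Lambda,\Lambda]$ and each $i\ge3$, choose any pair $(a',b_i)\in F_i$ with $|a'-a|\le\Lambda^{-5}$. If all these choices are possible, add the direction of $(1,a,b_3,\dots,b_d)$ to $\mathcal L$.

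Let $J$ be a visible component. Some grid value $a$ is within $k\Lambda^{-6}\le\Lambda^{-5}/100$ of $v_{j2}$ for all $j\in J$. For this $a$, the second property shows that all the choices are possible. By the first property, each chosen pair is close to $(v_{l2},v_{li})$ for an index $l$ with $|v_{l2}-v_{j2}|\le2\Lambda^{-5}$. Condition (8) gives
$$|b_i-v_{ji}|\le\Lambda^{-12}+2B\Lambda^{-5}\le\Lambda^{-4}\qquad(j\in J).$$
Since $\|v_j\|\ge1$, the listed direction is within distance $2\sqrt d\Lambda^{-4}\le1/\Lambda$ of every $\theta_j$, $j\in J$. Hence $\mathcal L$ is an adequate list of polynomial size, and Proposition 5 applies. $\square$

### Proof of Theorem 3

Throughout this proof $n$ is large, norms of functions are taken in $L^2(X)$, and constants may depend on the fixed density.

*Construction.* Put $d=n^4$ and $t=\lfloor n/(8\log_2n)\rfloor$. Choose $a_1,\dots,a_d\in\mathbb F_2^n$ so that no nonempty subfamily of at most $t$ of them sums to zero, and so that the vectors $c_z=((-1)^{z\cdot a_i})_{i\le d}$, $z\in\mathbb F_2^n$, satisfy
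$$|c_z\cdot c_{z'}|\le d/(2n)\qquad(z\ne z').\tag{9}$$
A uniformly random choice works. The first requirement fails with probability at most $d^t2^{-n}\le2^{-n/2}$. By Hoeffding's inequality, the second fails with probability at most $2^{n+1}e^{-n^2/8}$.

With $L=2^n$ and $\psi(s)=(1-|s|)_+$, define
$$g(s)=4^{-L}\sum_{|m|\le L}(-1)^m\binom{2L}{L+m}\psi(s-m)=\int\rho(\omega)e^{\mathrm i\omega s}d\omega,$$
where $\rho(\omega)=(2\pi)^{-1}\operatorname{sinc}^2(\omega/2)\sin^{2L}(\omega/2)$. The function $\rho$ is nonnegative and has integral at most one. Its mass at distance more than $\delta=2^{-n/4}$ from the odd multiples of $\pi$ is at most $\cos^{2L}(\delta/2)\le\exp(-2^{n/2}/4)$.

Write $\odot$ for the coordinatewise product, and set
$$F(x)=2^{-2n}\sum_zg(c_z\cdot x),\qquad f_s(x)=F(s\odot x),\quad s\in\{\pm1\}^d.$$
Then $|F|\le2^{-n}$, and each $f_s$ is a ReLU network in $\mathcal N(d,2^{2n+2},2^{n+1})$. We take $\varepsilon=2^{-3n-1}$, so that $N=2^{\Theta(n)}$.

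*Decomposition by signs.* For a function $H$ and $A\subseteq\{1,\dots,d\}$, put $s^A=\prod_{i\in A}s_i$ and $H_A(x)=\mathbb E_s[s^AH(s\odot x)]$, with $s$ uniform. By symmetry of the inputs, the functions $H_A$ are orthogonal, and $H(s\odot x)=\sum_As^AH_A(x)$. We claim that, with $\Delta=2^{-nt/6}$,
$$\|(F^r)_A\|\le\Delta\quad(r\ge1,\ A\ne\emptyset),\qquad\|F_\emptyset\|\le\Delta.\tag{10}$$
For $r>n$ this follows from $|F|\le2^{-n}$. Since $F$ is invariant under every map $x\mapsto c_z\odot x$, the function $(F^r)_A$ vanishes unless $\sum_{i\in A}a_i=0$. For the first claim we may therefore assume that $r\le n$ and $|A|>t$.

The function $F^r$ is a mixture, of total mass at most one, of waves $E_\xi(x)=e^{\mathrm i\xi\cdot x}$ with $\xi=\sum_{l\le r}\omega_lc_{z_l}$. By independence,
$$\|(E_\xi)_A\|^2=\prod_{i\in A}\mathbb E\sin^2(\xi_iX_1)\prod_{i\notin A}\mathbb E\cos^2(\xi_iX_1).\tag{11}$$
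After discarding mass at most $n\exp(-2^{n/2}/4)$, we may round every $\omega_l$ to an odd multiple of $\pi$ within distance $\delta$. This gives $\|\xi-\pi v\|_\infty\le n\delta$, where $v=\sum_zm_zc_z$ and $m$ is an integer vector with at most $n$ nonzero entries.

If $m=0$, then (11) gives $\|(E_\xi)_A\|\le(n\delta\|X_1\|)^t\le2^{-nt/5}$.

If $m\ne0$, then (9) gives $\|v\|_2^2\ge d\|m\|_2^2/2$, while $\|v\|_\infty^2\le n\|m\|_2^2$. The integer vector $v$ therefore has at least $n^3/2$ nonzero coordinates, and $|\xi_i|\ge1$ at each of them. Because $X_1$ has a density, its characteristic function is bounded away from one in modulus outside $(-2,2)$. The corresponding factors in (11) are thus bounded away from one. Hence $\|(E_\xi)_A\|\le e^{-\Omega(n^3)}$ for every $A$, including the empty set.

The triangle inequality proves the first part of (10). The second part follows because $m\ne0$ when $r=1$.

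The same argument gives $|\mathbb E[g(c_z\cdot X)g(c_{z'}\cdot X)]|\le\Delta$ for $z\ne z'$, since again $m\ne0$. On $[-1/4,1/4]$ we have $g\ge g(0)/2\ge1/(4L+2)$. Also $\mathbb P(|c_z\cdot X|\le1/4)\ge d^{-O(1)}$, by Chebyshev's inequality for the last $d-1$ summands and the lower bound in (1) for the first. Consequently,
$$\|F\|^2\ge2^{-3n}(4L+2)^{-2}d^{-O(1)}-\Delta\ge2^{-6n}=4\varepsilon^2.\tag{12}$$

*Queries.* Let $h_r$ be the orthonormal Hermite polynomials. The likelihood ratio of $N(a,1)$ with respect to $N(0,1)$ is $\sum_ra^rh_r/\sqrt{r!}$. For a query $\phi$, put $\phi_r(x)=\mathbb E[\phi(x,\zeta)h_r(\zeta)]$, so that $\sum_r\|\phi_r\|^2\le1$. Under the target $f_s$, the true value of the query is
$$\sum_As^A\sum_{r\ge0}\frac{\langle(\phi_r)_A,(F^r)_A\rangle}{\sqrt{r!}}.$$
By (10) and the Cauchy–Schwarz inequality, its variance over uniform $s$ is at most $\Delta^2\sum_{r\ge1}1/r!\le2\Delta^2$.

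Consider an algorithm that makes at most $\Delta^{-1/2}$ queries, each with tolerance at least $\Delta^{1/2}$, and fix its internal randomness. Answer each query by its average over $s$ whenever this is a valid answer. By Chebyshev's inequality, all these answers are valid except for a fraction $2\Delta^{1/2}$ of the targets. On the remaining targets, the algorithm outputs one fixed function $\hat f$.

By (10),
$$\mathbb E_s\langle\hat f,f_s\rangle^2=\sum_A\langle\hat f_A,F_A\rangle^2\le\Delta^2\|\hat f\|^2.$$
By (12), success requires $\|\hat f-f_s\|\le\|F\|/2$, which implies $0<\|\hat f\|<\infty$ and $\langle\hat f,f_s\rangle\ge\|\hat f\|\|F\|/2$. The success probability, averaged over $s$, is therefore at most
$$2\Delta^{1/2}+4\Delta^2/\|F\|^2=o(1).$$
Since $\Delta^{-1/2}=N^{\Omega(\log N/\log\log N)}$, the theorem follows. $\square$
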